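# Regret Bounds for Satisficing Bandits That Narrowly Miss the Satisfaction Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which the learner is content with any arm whose mean reward reaches a given level $S$. Known algorithms have constant satisficing regret when the best arm exceeds $S$, and fall back on the classic regret bound $\sum_i \frac{2}{\Delta_i}\log T$ otherwise. We show that this fallback can be improved. If the best arm misses $S$ by an unknown amount $\varepsilon\in[0,1]$, the regret of our algorithm has leading term
$$\sum_{i:\Delta_i>0} \frac{2}{\Delta_i}\log\big(T\varepsilon^2+\log\log T\big).$$
The same algorithm retains the constant bound of Michel et al. (2023) in the realizable case. Its regret in all cases is controlled by a single finite-time inequality. We prove that the leading term, including the factor 2, is optimal for every position of $S$ among algorithms that keep the earlier guarantees. A variant has the same leading term and also worst-case regret of order $\sqrt{KT}$.

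## 1 Introduction

A satisfaction level is usually chosen with some idea of what is achievable. It will therefore often lie close to the optimal mean reward $\mu_*$, on one side or the other. The guarantees of Michel et al. (2023) for their algorithm SAT-UCB are weakest in this situation. Their constant bound grows like $(\mu_*-S)^{-2}$ as $S$ approaches $\mu_*$ from below. As soon as $S\geqslant\mu_*$, they obtain the bound of an ordinary bandit algorithm, and they argue that an unreachable level is of no use to the learner.

In this paper we show that such a level is useful, and we determine by how much. Suppose the current arm is only $\varepsilon$ below $S$. Overlooking a better arm then costs a satisficing learner at most $\varepsilon$ per step, so less exploration is justified. Our algorithm SHORTFALL-UCB uses this without knowing $\varepsilon$ or the horizon $T$. It widens its confidence intervals only as evidence accumulates that the preferred arm falls short of $S$.

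The algorithm has a parameter $a\in[0,1]$. The table shows how the regret bounds grow when the gaps between the arms are fixed.

| Case | SAT-UCB | SHORTFALL-UCB, $a=0$ | SHORTFALL-UCB, $a=1$ |
|---|---|---|---|
| $\mu_*=S-\varepsilon$ | $\log T$ | $\log(T\varepsilon^2+\log\log T)$ | $\log(1+T\varepsilon^2)$ |
| $\mu_*=S$ | $\log T$ | $\log\log\log T$ | bounded |
| $\mu_*=S+\gamma$, $\gamma\to0$ | $\gamma^{-2}$ | $\log\log\log(1/\gamma)$ | bounded |

With $a=0$ the constant bound of SAT-UCB is retained as well. With $a=1$ one of its terms is multiplied by an iterated logarithm. For each $a$ we give a matching lower bound.

### 1.1 Setting

There are $K\geqslant2$ arms. Arm $i$ has an i.i.d. sequence of rewards with mean $\mu_i$, and the sequences of different arms are independent. Rewards are 1-sub-Gaussian, that is, a reward $r$ of arm $i$ satisfies $\mathbb E e^{z(r-\mu_i)}\leqslant e^{z^2/2}$ for all real $z$. We write $\hat\mu_{i,n}$ for the average of the first $n$ rewards of arm $i$, and $n_i(T)$ for its number of pulls in the first $T$ steps. We fix an optimal arm $*$ and set $\Delta_i:=\mu_*-\mu_i$.

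To treat all positions of $S$ together, let
$$\theta:=\min\{S,\mu_*\},\qquad d_i:=\theta-\mu_i,\qquad \mathcal R_T:=\sum_{i:d_i>0}d_i\,\mathbb E\, n_i(T).$$
If $\mu_*\leqslant S$, then $d_i=\Delta_i$ and $\mathcal R_T$ is the classic regret. If $\mu_*\geqslant S$, then $\mathcal R_T=\mathbb E\sum_{t\leqslant T}(S-\mu_{A_t})_+$ is the satisficing regret, where $A_t$ is the arm played at step $t$. This is the quantity bounded in the proofs of Michel et al. (2023), and by Jensen's inequality it dominates their $S$-regret.

The *shortfall* and the *excess* of the best arm are
$$\varepsilon:=\min\{1,(S-\mu_*)_+\},\qquad \gamma:=(\mu_*-S)_+ .$$
The problem is called *realizable* if $\gamma>0$. We read $\gamma^{-2}$ as $\infty$ when $\gamma=0$.

We write $\log_+x:=\max\{\log x,0\}$ and use the following version of $\log\log x$:
$$\ell(x):=\log\big(3+\log_2\max\{x,1\}\big)>1 .$$
Since $3\log2>2$, concavity of the logarithm gives
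$$\ell(y)\leqslant\ell(x)+\tfrac12\log_+(y/x)\qquad\text{for all }x,y>0. \tag{1}$$
In particular, $x/\ell(x)^a$ is nondecreasing for $a\in[0,1]$. The letter $C$ denotes universal constants whose value may change between occurrences.

### 1.2 Related Work

Our starting point is the pair of guarantees that Michel et al. (2023, Theorems 2 and 3) prove for SAT-UCB:
$$\mathcal R_T\leqslant\sum_{i:d_i>0}\Big(d_i+\frac2{d_i}+\frac{7d_i}{\gamma^2}\Big)\qquad\text{if }\mu_*>S, \tag{2}$$
$$\mathcal R_T\leqslant C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\log T}{\Delta_i}\Big)\qquad\text{if }\mu_*\leqslant S. \tag{3}$$
In the second case they also obtain the asymptotic constant $\sum_i2/\Delta_i$ of Lai & Robbins (1985). They leave open whether a term involving $\gamma$ is necessary. In experiments with a heuristic variant, they observe almost constant regret when $S$ is slightly above $\mu_*$. We prove that this effect is achievable, using a different algorithm.

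Later work has improved the realizable case. Rouyer et al. (2026) obtain satisficing regret of order $\sum_{i:d_i>0}\log(K/\gamma)/\Delta_i$, and also study lower bounds for small $\gamma$. Feng et al. (2025) obtain $\tilde O(K/\gamma)$ by a reduction to ordinary regret minimization, and their extended version combines this with a bound in terms of the satisficing gaps. When $S$ is unreachable, both papers recover ordinary bandit guarantees.

Bounded regret is also possible when the level is promised to be attainable. Bubeck et al. (2013) assume that $\mu_*$ and a lower bound on the gaps are known, and Garivier et al. (2019) need only $\mu_*$. Hüyük & Tekin (2021) adapt the latter algorithm to satisficing and obtain a bound with main term $\sum_i\log(1/d_i)/d_i$, free of $\gamma$. These results rely on the promise and do not cover $\mu_*<S$.

Several of our tools come from elsewhere. Salomon & Audibert (2011) choose a confidence level from the data when $\mu_*$ is known. Our confidence intervals are of iterated-logarithm type, as in Jamieson et al. (2014). Our lower bound combines the change of measure of Lai & Robbins (1985) with a pigeonhole argument over time scales in the spirit of Farrell (1964). The minimax variant uses the MOSS index of Audibert & Bubeck (2009) in the anytime form of Degenne & Perchet (2016).

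## 2 The General Case

### 2.1 Algorithm Shortfall-UCB

Let $n_i$ and $\hat\mu_i$ be the current number of pulls and the current empirical mean of arm $i$. For an integer $h\geqslant6$, called the *width*, define
$$b(n,h):=h+2\log h+4\ell(n),\qquad \beta(n,h):=\sqrt{\frac{2b(n,h)}n},\qquad U_i(h):=\hat\mu_i+\beta(n_i,h).$$
For an arm with $\hat\mu_i<S$, we measure the evidence that it falls short of $S$ by
$$Z_i:=\frac{n_i\,\min\{1,S-\hat\mu_i\}^2}{\ell(n_i)^a}.$$

---

**Algorithm 1**: SHORTFALL-UCB

**Require:** $K$, $S$, $a\in[0,1]$

1. Pull every arm once.
2. At each later step $t$:
   - *Exploitation.* If some arm has $\hat\mu_i\geqslant S$, play any such arm.
   - *Exploration.* Otherwise, for $h=6,7,\dots$ let the *candidate* $j(h)$ be an arm maximizing the index $\min\{U_i(h),S\}$, with ties broken in favor of an arm with fewest pulls. Play $j(h_t)$, where $h_t$ is the smallest $h\geqslant 6$ with
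$$Z_{j(h)}\leqslant e^h/h^3. \tag{4}$$

---

As $Z_i\leqslant t$, the search ends after $O(\log t)$ values of $h$.

The test in eq. 4 balances two effects. The upper confidence bound of width $h$ fails with probability at most $e^{-h}$. For $a=0$, an arm at distance $d$ below $S$ passes the test at that width for about $e^h/(h^3d^2)$ pulls. The product is summable over $h$, so failures cause only constant regret. On the other hand, the evidence against an optimal arm stays of order $T\varepsilon^2+\log\log T$, so the width only has to reach about the logarithm of this quantity.

### 2.2 Regret Bounds

We first record that nothing is lost compared to eq. 2 when $a=0$.

**Theorem 1.** *If $\mu_*>S$, then SHORTFALL-UCB with $a=0$ satisfies for all $T\geqslant1$*
$$\mathcal R_T\leqslant\sum_{i:d_i>0}\Big(d_i+\frac2{d_i}+\frac{3d_i}{\gamma^2}\Big).$$
*For $a\in(0,1]$ the same holds with $2/d_i$ replaced by $3\ell(d_i^{-2})^a/d_i$.*

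Our main result holds wherever $S$ lies. Let
$$L:=\ell\big(\min\{T,\gamma^{-2}\}\big),\qquad H:=\frac{T\varepsilon^2+L}{L^a}\geqslant1,\qquad \lambda_i:=\ell\big(\min\{T,d_i^{-2}\}\big). \tag{5}$$

**Theorem 2.** *For every $a\in[0,1]$, every $S$ and all $T\geqslant1$, SHORTFALL-UCB satisfies*
$$\mathcal R_T\leqslant\sum_{i:d_i>0}\left(2d_i+\frac{\big(\sqrt{2\log H+9\lambda_i}+15\big)^2}{d_i}\right).$$

**Comparison to other bounds.** For fixed gaps, the bound is $\sum_i\frac2{d_i}\log H+O(1+\sqrt{\log H})$. Since $H\leqslant3T$ and $\lambda_i\leqslant\ell(T)$, it implies eq. 3 and the asymptotic constant $\sum_i2/\Delta_i$.

For fixed $\varepsilon>0$ and $T\to\infty$, the leading term is the classic one. The gain appears when $\varepsilon$ is small relative to the horizon. If $\varepsilon=T^{-\alpha}$ with $0<\alpha<\frac12$, the leading term is $1-2\alpha$ times the Lai–Robbins bound. If $\varepsilon\leqslant T^{-1/2}$, the regret is $O(\log\log\log T)$ for $a=0$ and bounded for $a=1$. No ordinary bandit algorithm with logarithmic guarantees can do this, see Section 3.1.

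In the realizable case with $a=0$, the term $7d_i/\gamma^2$ of eq. 2 is replaced by $(2+o(1))\log\log\log(1/\gamma)/d_i$ as $\gamma\to0$. More generally, if $\gamma\leqslant d_i$ for all non-satisficing arms, the bound is $O(\sum_i(d_i+\ell(\gamma^{-2})/\Delta_i))$. This improves on the factor $\log(K/\gamma)$ of Rouyer et al. (2026). If some non-satisficing arm has $d_i\ll\gamma$, their bound and that of Feng et al. (2025) can be smaller than ours.

**Extensions.** Capping the index by the MOSS index adds the optimal worst-case order. The price is a factor $K$ in terms that do not involve $H$.

**Theorem 3.** *Run SHORTFALL-UCB with $a=0$ and the index $\min\{U_i(h),V_i(t),S\}$, where*
$$V_i(t):=\hat\mu_i+v(n_i,t),\qquad v(n,t):=\sqrt{\tfrac8n\log_+\tfrac{t}{Kn}}.$$
*Then for all $T\geqslant1$ and $\rho\in(0,1]$:*

*(a)* $\displaystyle\mathcal R_T\leqslant C\sqrt{KT}+2\sum_{i:d_i>0}d_i$.

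*(b)* $\displaystyle\mathcal R_T\leqslant\sum_{i:d_i>0}\Big(2d_i+\frac{2(1+\rho)\log H}{d_i}+\frac{C(K+\lambda_i)}{\rho^2d_i}\Big)$.

*(c) If $\mu_*>S$, then* $\displaystyle\mathcal R_T\leqslant\sum_{i:d_i>0}\Big(d_i+\frac2{d_i}+\frac{CKd_i}{\gamma^2}\Big)$.

The proof of Theorem 3 is given in Appendix A.

### 2.3 Proofs

#### 2.3.1 Preliminaries

**Lemma 1.** *Let $W_n$ be the partial sums of i.i.d. centered 1-sub-Gaussian variables.*

*(i) For $m,x,y>0$, we have $\mathbb P(\exists n\leqslant m:W_n\geqslant y)\leqslant e^{-y^2/(2m)}$ and $\mathbb P(\exists n\geqslant m:W_n\geqslant nx)\leqslant e^{-mx^2/2}$.*

*(ii) For $x>0$, we have $\sum_{n\geqslant1}\mathbb P(W_n\geqslant nx)\leqslant\frac{15}{8x^2}$.*

*(iii) For $x\geqslant0$ and integers $h\geqslant6$, we have $\mathbb P\big(\exists n\geqslant1:W_n/n\geqslant\beta(n,h)+x\big)\leqslant e^{-h-x^2/4}$.*

*Proof.* (i) Apply the maximal inequality to the nonnegative supermartingale $e^{zW_n-nz^2/2}$, with $z=y/m$ and $z=x$ respectively.

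(ii) The variance of $W_n$ is at most $n$. By Cantelli's inequality and (i), the $n$-th term is at most $g(nx^2)$, where $g(u):=\min\{(1+u)^{-1},e^{-u/2}\}$ is decreasing. So the sum is at most $x^{-2}\int_0^\infty g$. Splitting the integral at $2$ bounds it by $\log3+2/e<15/8$.

(iii) Divide each interval $[2^k,2^{k+1})$, $k\geqslant0$, into $h$ equal cells. A cell $[m,m')$ has $m'\leqslant(1+1/h)m$. If the event occurs for some $n$ in this cell, then $W_n\geqslant\sqrt{2m\,b(2^k,h)}+mx$. By (i), this has probability at most
$$\exp\Big(-\frac h{h+1}\,b(2^k,h)-\frac{x^2}4\Big).$$
As $h\geqslant6$ and $\ell\geqslant1$, we have $\frac h{h+1}b(2^k,h)\geqslant h+\log h+2\ell(2^k)$. Summing over all cells gives at most $e^{-h-x^2/4}\sum_{k\geqslant0}(k+3)^{-2}$, and the last sum is below 1. $\square$

We define two random variables that depend only on the rewards of arm $*$. Let $G$ be the smallest $h\geqslant6$ such that $\hat\mu_{*,n}+\beta(n,h)\geqslant\theta$ for all $n\geqslant1$. If $\gamma>0$, let $N$ be the largest $n$ with $\hat\mu_{*,n}<S$, or $0$ if there is none. Since $\theta=\mu_*-\gamma$, Lemma 1 gives
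$$\mathbb P(G>h)\leqslant e^{-h-\gamma^2/4},\qquad \mathbb EN\leqslant\sum_{m\geqslant1}e^{-m\gamma^2/2}\leqslant\frac2{\gamma^2}. \tag{6}$$

In any exploration step and for any $h\geqslant G$, the candidate $j=j(h)$ satisfies
$$U_j(h)\geqslant\theta,\qquad\text{and}\qquad n_j\leqslant N\ \text{ if }\gamma>0. \tag{7}$$
The first claim holds because arm $*$ has index at least $\theta$. If $\gamma>0$, its index is the largest possible value $S$, so tie-breaking gives $n_j\leqslant n_*$. Moreover $n_*\leqslant N$, because $\hat\mu_*<S$ in an exploration step.

Call a pull *premature* if it is made in an exploration step with $h_t<G$. Let $F_i$ be the number of premature pulls of arm $i$ up to step $T$.

**Lemma 2.** *If $d_i>0$, then $\mathbb EF_i\leqslant c_a\lambda_i^a/d_i^2+\min\{1,\gamma^{-2}\}$, where $c_0=\frac18$ and $c_a=1$ for $a>0$.*

*Proof.* Let $M(h)$ be the number of $n\in\{1,\dots,T\}$ with
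$$\hat\mu_{i,n}<S\qquad\text{and}\qquad n\min\{1,S-\hat\mu_{i,n}\}^2\leqslant\ell(n)^ae^h/h^3 .$$
Different pulls of arm $i$ have different values of $n_i$, so eq. 4 gives $F_i\leqslant\sum_{h\geqslant6}\mathbb 1\{G>h\}M(h)$.

Put $\delta:=\min\{d_i,2\}$. By Lemma 1(ii), the expected number of $n$ with $\hat\mu_{i,n}\geqslant\mu_i+\delta/2$ is at most $8/\delta^2$. Any other $n$ counted by $M(h)$ has $\min\{1,S-\hat\mu_{i,n}\}\geqslant\delta/2$, and hence
$$n\leqslant\frac{4e^h}{h^3\delta^2}\,\ell(n)^a\leqslant\frac{e^h\ell(n)}{\delta^2}. \tag{8}$$
By eq. 1, such an $n$ satisfies $\ell(n)\leqslant\ell(\delta^{-2})+h/2+\ell(n)/2$. Since $\ell(\delta^{-2})=\ell(d_i^{-2})$ and also $\ell(n)\leqslant\ell(T)$, we get $\ell(n)\leqslant(h+2)\lambda_i$.

We insert this into the first inequality of eq. 8. As $M(h)$ depends only on arm $i\ne *$, it is independent of $G$, and eq. 6 yields
$$\mathbb EF_i\leqslant\frac{e^{-\gamma^2/4}}{\delta^2}\sum_{h\geqslant6}\Big(8e^{-h}+\frac{4(h+2)^a\lambda_i^a}{h^3}\Big)\leqslant\frac{c_a\lambda_i^a\,e^{-\gamma^2/4}}{\delta^2}.$$
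Here we used $\sum_{h\geqslant6}8e^{-h}<0.04$, $\sum_{h\geqslant6}h^{-3}\leqslant\frac1{50}$ and $\sum_{h\geqslant6}h^{-2}\leqslant\frac15$. If $d_i\leqslant2$, this proves the claim. Otherwise $\delta=2$ and $\lambda_i=\log3$, and the bound is at most $\frac{\log3}4e^{-\gamma^2/4}\leqslant\min\{1,\gamma^{-2}\}$. $\square$

#### 2.3.2 Proof of Theorem 1

Let $d_i>0$. After the first pull, each pull of arm $i$ is of one of three kinds.

- Exploitation pulls require $\hat\mu_i\geqslant\mu_i+d_i$. By Lemma 1(ii), their expected number is at most $15/(8d_i^2)$.
- Premature pulls are bounded by Lemma 2.
- All other pulls have $1\leqslant n_i\leqslant N$ by eq. 7, so there are at most $N$ of them.

With eq. 6 we obtain
$$\mathbb E\,n_i(T)\leqslant1+\frac{15/8+c_a\lambda_i^a}{d_i^2}+\frac3{\gamma^2}.$$
Multiplying by $d_i$ and summing proves the theorem. $\square$

#### 2.3.3 Proof of Theorem 2

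The main step is to show that the width stays below about $\log H$, whatever the rewards of the other arms are.

**Lemma 3.** *There is an integer random variable $\bar h\geqslant6$, depending only on the rewards of arm $*$, such that $h_t\leqslant\bar h$ in all exploration steps $t\leqslant T$, and $\mathbb E\bar h\leqslant(\sqrt{\log H}+5)^2$.*

*Proof.* Let $Y:=\gamma^2N/2$ if $\gamma>0$ and $Y:=0$ otherwise, so that $\mathbb EY\leqslant1$. Consider an exploration step $t\leqslant T$ and a width $h\geqslant G$. Write $j=j(h)$ and $n=n_j$.

We have $\ell(n)\leqslant L+Y$. This is clear if $T\leqslant\gamma^{-2}$, and otherwise it follows from $n\leqslant N$ and eq. 1. Further, eq. 7 gives $\min\{1,S-\hat\mu_j\}\leqslant\varepsilon+\beta(n,h)$. Using $b(n,h)\leqslant2h+4\ell(n)$ and $n/\ell(n)^a\leqslant T/\ell(T)^a\leqslant T/L^a$, we get
$$Z_j\leqslant\frac{2n\varepsilon^2+4b(n,h)}{\ell(n)^a}\leqslant\frac{2T\varepsilon^2}{L^a}+8h+16L^{1-a}(1+Y)\leqslant12\,h\,H(1+Y). \tag{9}$$

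Let $\xi:=\log(H(1+Y))\geqslant0$, and suppose in addition that $h\geqslant(\sqrt\xi+4)^2$. Since $4\log h\leqslant2\sqrt h+4$,
$$h-4\log h\geqslant(\sqrt h-1)^2-5\geqslant\xi+4\geqslant\xi+\log12 .$$
By eq. 9, the test in eq. 4 is then passed. Therefore
$$h_t\leqslant\bar h:=\max\big\{G,\lceil(\sqrt\xi+4)^2\rceil\big\}\leqslant(\sqrt\xi+4)^2+1+(G-16)_+ .$$
Jensen's inequality gives $\mathbb E\xi\leqslant\log(2H)$, and then
$$\mathbb E(\sqrt\xi+4)^2\leqslant\big(\sqrt{\log(2H)}+4\big)^2\leqslant\big(\sqrt{\log H}+4.84\big)^2 .$$
As $\mathbb E(G-16)_+<0.01$ by eq. 6, and $25-4.84^2>1.01$, the claim follows. $\square$

Next we count how long an upper confidence bound of fixed width stays too high. This adapts Lemma 8.2 of Lattimore & Szepesvári (2020) to our intervals.

**Lemma 4.** *Let $h\geqslant6$, $d>0$ and $\lambda:=\ell(\min\{T,d^{-2}\})$. For every arm $i$,*
$$\sum_{n=1}^T\mathbb P\big(\hat\mu_{i,n}+\beta(n,h)\geqslant\mu_i+d\big)\leqslant\frac{\big(\sqrt{2h+8\lambda}+7.5\big)^2}{d^2}.$$

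*Proof.* Put $q:=\sqrt{2h+4\log h+8\lambda}\geqslant5$ and $u:=d\sqrt n$. By eq. 1, $\ell(n)\leqslant\lambda+\log_+u$ for $n\leqslant T$. For $u\geqslant q$ this gives
$$\sqrt{2b(n,h)}\leqslant q+\frac{4\log u}q\leqslant q+\frac{4\log q}q+\frac{4(u-q)}{q^2}\leqslant q+\frac32+\frac{u-q}2 .$$
Thus $u-\sqrt{2b(n,h)}\geqslant(u-q-3)/2$ when $u\geqslant q$. By Lemma 1(i), the $n$-th probability is at most $\exp(-(u-q-3)_+^2/8)$, which holds trivially for smaller $u$. This bound is nonincreasing in $n$, so the sum is at most
$$\frac1{d^2}\int_0^\infty2u\,e^{-(u-q-3)_+^2/8}\,du=\frac{(q+3)^2+2\sqrt{2\pi}\,(q+3)+8}{d^2}\leqslant\frac{(q+6)^2}{d^2}.$$
Finally, $\log h\leqslant\sqrt h$ implies $q\leqslant\sqrt{2h+8\lambda}+1.5$. $\square$

Now let $d_i>0$. Consider a pull of arm $i$ up to step $T$ that is neither its first pull nor premature. With $n=n_i$ we have
$$\hat\mu_{i,n}+\beta(n,\bar h)\geqslant\theta=\mu_i+d_i .$$
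In an exploitation step this holds because $\hat\mu_{i,n}\geqslant S$. In an exploration step it follows from eq. 7 and $h_t\leqslant\bar h$.

Since $\bar h$ is independent of the rewards of arm $i$, we may apply Lemma 4 conditionally on $\bar h$. Its bound is concave and increasing in $h$. By Jensen's inequality and Lemma 3, the expected number of these pulls is at most
$$\frac{\Big(\sqrt{2(\sqrt{\log H}+5)^2+8\lambda_i}+7.5\Big)^2}{d_i^2}\leqslant\frac{\big(\sqrt{2\log H+8\lambda_i}+15\big)^2}{d_i^2}.$$
By Lemma 2, the first pull and the premature pulls add at most $2+\lambda_i/d_i^2$. Hence
$$\mathbb E\,n_i(T)\leqslant2+\frac{\big(\sqrt{2\log H+9\lambda_i}+15\big)^2}{d_i^2},$$
and the theorem follows. $\square$

## 3 Optimality

### 3.1 Lower Bound

An algorithm that always plays the same arm has no regret on some problems, so an instance-dependent lower bound must restrict the class of algorithms. We require a weak form of the guarantees in eqs. 2 and 3. Throughout this section $K$ and $S$ are fixed, and rewards are Gaussian with variance 1.

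Call a possibly randomized algorithm *$a$-regular* if it has the following two properties.

- **(R1)** For each $\gamma>0$ there is $B_\gamma<\infty$ such that $\mathcal R_T\leqslant B_\gamma\sum_{i:d_i>0}\big(d_i+\ell(d_i^{-2})^a/d_i\big)$ for all $T$ and all problems with $\mu_*=S+\gamma$.
- **(R2)** There is $B_0<\infty$ such that $\mathcal R_T\leqslant B_0\sum_{i:\Delta_i>0}\big(\Delta_i+\log T/\Delta_i\big)$ for all $T\geqslant2$ and all problems with $\mu_*<S$.

SAT-UCB and the algorithm of Theorem 3 are $0$-regular. By Theorems 1 and 2, SHORTFALL-UCB with parameter $a$ is $a$-regular.

**Theorem 4.** *Fix $a\in[0,1]$ and gaps $\Delta_1,\dots,\Delta_K\geqslant0$ with $\min_i\Delta_i=0$. For $s\in\mathbb R$, let $\nu_s$ be the problem with means $\mu_i=S-s-\Delta_i$. Consider any sequence of pairs $(s,T)$ along which the quantity $H$ of eq. 5 tends to infinity. Then the regret of every $a$-regular algorithm on $\nu_s$ satisfies*
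$$\liminf\frac{\mathcal R_T}{\log H}\geqslant\sum_{i:\Delta_i>0}\frac2{\Delta_i}.$$
*For SHORTFALL-UCB the ratio converges to the right-hand side. For $a=0$ the same is true of the algorithm of Theorem 3.*

**Discussion.** The theorem allows $s$ to have either sign and to depend on $T$ in any way. Both summands of $H$ are therefore necessary.

In particular, take $a=0$, $s=-\gamma$ and $T\geqslant\gamma^{-2}$. The proof uses only (R1) in this case. It shows that any algorithm with a bound of the form of eq. 2 has regret at least $(1-o(1))\sum_i\frac2{\Delta_i}\log\log\log(1/\gamma)$ as $\gamma\to0$. So the term questioned by Michel et al. (2023) cannot be dropped, and Theorem 2 attains its smallest possible growth.

Next suppose that an algorithm has the bound of (R2) for the *classic* regret on all problems, as ordinary bandit algorithms do. Then Case 1 of the proof applies for every $s$, with $T$ in place of $H$. Its classic regret on $\nu_s$ is thus at least $(1-o(1))\sum_i\frac2{\Delta_i}\log T$, uniformly in $s$. The gain in Theorem 2 is therefore a benefit of the satisficing objective, even though no arm is satisficing.

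### 3.2 Proof of Theorem 4

The condition $H\to\infty$ forces $T\to\infty$ and $\gamma\to0$, so $d_i=\Delta_i-\gamma\to\Delta_i$. The matching upper bounds thus follow from Theorem 2 and from Theorem 3(b) with $\rho\to0$.

For the lower bound, fix an arm $i$ with $\Delta_i>0$ and $\rho\in(0,1)$. Choose $\eta\in(0,1)$ so small that, with $D:=\Delta_i+2\eta$,
$$\kappa:=(1-\rho^2)D^2/\Delta_i^2<1 .$$
Write $\mathbb P_x$ for probability under $\nu_x$, and set
$$m:=\Big\lfloor\frac{2(1-\rho)\log H}{\Delta_i^2}\Big\rfloor,\qquad E_t:=\{n_i(t)\leqslant m\}.$$
The events $E_t$ decrease in $t$. We show that $\mathbb P_s(E_T)\to0$. This gives $\mathbb E\,n_i(T)\geqslant(1-o(1))m$, and the theorem follows by summing over $i$ and letting $\rho\to0$. Since $H\leqslant3T$, we eventually have $T\geqslant2m$.

**Raising one arm.** Let $\mathbb P'$ arise from $\mathbb P_x$ by raising the mean of arm $i$ by some $D'\in(0,D]$. The event $E_t$ is determined by the first $m$ rewards of arm $i$, the rewards of the other arms, and the algorithm's randomization. Under $\mathbb P_x$, the log-likelihood ratio of $\mathbb P_x$ to $\mathbb P'$ on these data is normal with mean $mD'^2/2$ and variance $mD'^2$. It exceeds $(1+\rho)mD^2/2$ with probability at most $e^{-\rho^2mD^2/8}$. Hence, uniformly in $x$, $t$ and $D'$,
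$$\mathbb P_x(E_t)\leqslant H^\kappa\,\mathbb P'(E_t)+o(1). \tag{10}$$

Now let $x\in(0,\eta]$ and $t\geqslant2m$, and raise the mean of arm $i$ to $S+\eta$. This is an increase of at most $D$. Each other arm lies below $S$ by an amount in $[x,1+\max_k\Delta_k]$. The regret at step $t$ of the modified problem is therefore at least $\frac{xt}2\mathbb P'(E_t)$. By (R1), it is at most a constant times $\ell(x^{-2})^a/x$. With eq. 10, there is a constant $B$ independent of $x$ and $t$ such that
$$\mathbb P_x(E_t)\leqslant B\,H^\kappa\,\frac{\ell(x^{-2})^a}{tx^2}+o(1). \tag{11}$$

By splitting the sequence, we may assume that one of the following three cases holds throughout.

**Case 1: $s\geqslant\eta$.** Raise the mean of arm $i$ to $S-s+\eta/2$, which is below $S$. All other arms then have gaps in $[\eta/2,1+\max_k\Delta_k]$, and (R2) gives $\mathbb P'(E_T)=O(\log T/T)$. Since $H\leqslant3T$ and $\kappa<1$, eq. 10 shows that $\mathbb P_s(E_T)\to0$.

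**Case 2: $0<s<\eta$ and $Ts^2\geqslant L$.** Here $\ell(s^{-2})\leqslant\ell(T)=L$ and $H\leqslant2Ts^2/L^a$. Applying eq. 11 with $x=s$ and $t=T$ gives $\mathbb P_s(E_T)\leqslant2BH^{\kappa-1}+o(1)\to0$.

**Case 3: either $s\leqslant0$, or $0<s<\eta$ and $Ts^2<L$.** Let $T':=\min\{T,\gamma^{-2}\}$. Then
$$L=\ell(T'),\qquad T's^2\leqslant L,\qquad H\leqslant2L^{1-a}.$$
Consequently $L\to\infty$, $T'\to\infty$ and $m=O(\log L)$.

We look for a long time window in which the $(m+1)$-st pull of arm $i$ is unlikely to occur. Let
$$Q:=\lceil L^2\rceil,\qquad J:=\Big\lfloor\frac{\log T'}{2\log Q}\Big\rfloor .$$
Since $e^L=3+\log_2T'$, we have $e^{L/2}/J\to0$. The events $E_{Q^{j-1}}\setminus E_{Q^j}$ for $j=1,\dots,J$ are disjoint. So there is $t=Q^j\in[Q,\sqrt{T'}]$ with
$$\mathbb P_s(E_{t/Q}\setminus E_t)\leqslant1/J .$$

Put $x:=\sqrt{L/(8t)}$. Eventually $x\leqslant\eta$, $t\geqslant2m$ and $8t\leqslant T'$. The last inequality gives $x^2\geqslant L/T'\geqslant s^2$, and hence
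$$\ell(x^{-2})\leqslant L,\qquad (x-s)^2\leqslant4x^2=\frac L{2t}.$$

The problems $\nu_x$ and $\nu_s$ differ by the same shift in every arm. The likelihood ratio of $\mathbb P_x$ to $\mathbb P_s$ on the first $r$ steps therefore has mean 1 and second moment $e^{r(x-s)^2}$ under $\mathbb P_s$, whichever arms are played. The Cauchy–Schwarz inequality with $r=t$ and $r=t/Q$ yields
$$\mathbb P_x(E_{t/Q}\setminus E_t)\leqslant\sqrt{e^{L/2}/J}\to0,\qquad \big|\mathbb P_x(E_{t/Q})-\mathbb P_s(E_{t/Q})\big|\leqslant\sqrt{e^{L/(2Q)}-1}\to0 .$$
Combining these estimates with eq. 11 and $tx^2=L/8$, we conclude that
$$\mathbb P_s(E_T)\leqslant\mathbb P_s(E_{t/Q})\leqslant\mathbb P_x(E_t)+o(1)\leqslant8BH^\kappa L^{a-1}+o(1)\leqslant16BH^{\kappa-1}+o(1)\to0 .\qquad\square$$

## 4 Conclusion

Constant and logarithmic regret in satisficing bandits are the two ends of a single bound with leading term $\sum_i\frac2{\Delta_i}\log H$. A level that is missed by $\varepsilon$ still reduces the necessary exploration, essentially replacing the horizon $T$ by $T\varepsilon^2$. One algorithm achieves this without knowing $\varepsilon$, and the leading term cannot be lowered without giving up the guarantees (R1) and (R2).

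Our optimality statement concerns fixed gaps and $H\to\infty$. We do not claim that the terms $\lambda_i$ or the numerical constants are best possible, and we have not evaluated the algorithm experimentally. It remains open whether the minimax bound of Theorem 3 can be obtained without the factors $K$ in parts (b) and (c).

## A Proof of Theorem 3

We keep the definitions of $G$, $N$ and premature pulls. The proof of Lemma 2 uses only the test in eq. 4, so the lemma remains valid.

For $x>0$, let $\sigma(x)$ be the largest $t$ for which some $n\geqslant1$ satisfies $\hat\mu_{*,n}+v(n,t)<\mu_*-x$, or $0$ if there is no such $t$. Since $v$ is nondecreasing in $t$, the event $\sigma(x)\geqslant t$ means that this happens at $t$ itself. Applying Lemma 1(i) to each block $2^k\leqslant n<2^{k+1}$ gives
$$\mathbb P(\sigma(x)\geqslant t)\leqslant\sum_{k\geqslant0}\exp\Big(-2\log_+\frac t{K2^{k+1}}-\frac{2^kx^2}4\Big)\leqslant\frac{64K^2}{t^2x^4}\sum_{k\geqslant0}u_k^2e^{-u_k}\leqslant\frac{CK^2}{t^2x^4},$$
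where $u_k:=2^kx^2/4$. The last step uses that $u^2e^{-u}\leqslant\min\{u^2,2/u\}$ and that the $u_k$ form a geometric sequence. Summing the minimum of this bound and 1 over $t$ yields
$$\mathbb E\,\sigma(x)\leqslant CK/x^2. \tag{12}$$

Consider an exploration step $t$ and a width $h\geqslant G$. Arm $*$ has index at least $\min\{\theta,V_*(t)\}$. In place of eq. 7, the candidate $j=j(h)$ therefore satisfies
$$\min\{U_j(h),V_j(t)\}\geqslant\theta-x\quad\text{if }t>\sigma(x), \tag{13}$$
$$n_j\leqslant N+\sigma(\gamma)\quad\text{if }\gamma>0. \tag{14}$$
For eq. 14, either $n_j\leqslant t\leqslant\sigma(\gamma)$, or arm $*$ has index $S$ and $n_j\leqslant N$ as before.

**Part (a).** Let $\delta_0:=\sqrt{K/T}$. Arms with $d_i\leqslant\delta_0$ contribute at most $\sqrt{KT}$ in total. We split the pulls of the other arms into three groups.

First pulls and premature pulls of arm $i$ contribute at most $2d_i+1/\delta_0$, by Lemma 2.

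Next consider pulls of an arm $i$ at steps $t\leqslant\sigma(d_i/2)$. For all arms with $d_i\in(2^k\delta_0,2^{k+1}\delta_0]$ together, there are at most $\sigma(2^{k-1}\delta_0)$ such steps. By eq. 12, these pulls contribute at most $\sum_{k\geqslant0}CK/(2^k\delta_0)\leqslant C\sqrt{KT}$.

Every remaining pull of arm $i$ satisfies $\hat\mu_{i,n}+v(n,T)\geqslant\mu_i+d_i/2$ with $n=n_i$, by eq. 13 or because $\hat\mu_{i,n}\geqslant S$. For $n\geqslant128d_i^{-2}\log(ed_i^2/\delta_0^2)$ we have $v(n,T)\leqslant d_i/4$. By Lemma 1(ii), these pulls contribute at most
$$\frac{128\log(ed_i^2/\delta_0^2)+30}{d_i}\leqslant\frac C{\delta_0}.$$
Summing over the arms proves (a), since $K/\delta_0=\sqrt{KT}$.

**Part (b).** We first bound the width. For each arm $k$, let $G_k$ be the smallest $h\geqslant6$ such that $|\hat\mu_{k,n}-\mu_k|\leqslant\beta(n,h)$ for all $n$. Then $G\leqslant G_*$, and $\mathbb EG_k\leqslant7$ by Lemma 1(iii). Let
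$$X:=\sum_{k:d_k>0}d_k^2\,\sigma(d_k/2)+\gamma^2\big(N+\sigma(\gamma)\big),$$
where the last term is omitted if $\gamma=0$. This variable depends only on arm $*$, and $\mathbb EX\leqslant CK^2$ by eqs. 6 and 12.

Consider an exploration step $t\leqslant T$ and a width $h\geqslant\max_kG_k$. Write $j=j(h)$, $n=n_j$ and $\beta=\beta(n,h)$. Suppose that $d_j>0$. If $t\leqslant\sigma(d_j/2)$, then $nd_j^2\leqslant X$. Otherwise eq. 13 gives $\mu_j+2\beta\geqslant U_j(h)\geqslant\theta-d_j/2$, that is, $d_j\leqslant4\beta$. So in all cases
$$n(d_j)_+^2\leqslant X+16n\beta^2 .$$
Moreover $\min\{1,S-\hat\mu_j\}\leqslant\varepsilon+(d_j)_++\beta$, and $\ell(n)\leqslant L+X$ by eqs. 1 and 14. Since $n\beta^2\leqslant4h+8\ell(n)$, it follows that
$$Z_j\leqslant3\big(T\varepsilon^2+X+17n\beta^2\big)\leqslant12\,h\,H(1+Y'),\qquad Y':=C(1+X).$$

This is eq. 9 with $Y'$ in place of $Y$. Fix an arm $i$ with $d_i>0$. As in Lemma 3, we get $h_t\leqslant\max\{G_i,h'\}$, where
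$$h':=\max\Big\{\max_{k\ne i}G_k,\ \Big\lceil\big(\sqrt{\log(H(1+Y'))}+4\big)^2\Big\rceil\Big\}.$$
The variable $h'$ is independent of the rewards of arm $i$. Bounding the maxima by sums and using Jensen's inequality gives $\mathbb Eh'\leqslant(\sqrt{\log H}+C\sqrt K)^2$.

Now let $d':=(1-\rho/8)d_i$. The first pull of arm $i$, its premature pulls, and its pulls at steps $t\leqslant\sigma(\rho d_i/8)$ number at most $2+CK/(\rho d_i)^2$ in expectation. Every other pull, whether in an exploitation step or covered by eq. 13, satisfies
$$\hat\mu_{i,n}+\beta(n,h')\geqslant\mu_i+d'\qquad\text{or}\qquad\hat\mu_{i,n}+\beta(n,G_i)\geqslant\mu_i+d'$$
with $n=n_i$.

By Lemma 4, Jensen's inequality and eq. 1, the expected number of $n\leqslant T$ of the first kind is at most
$$\frac{\big(\sqrt{2\log H}+C\sqrt{K+\lambda_i}\big)^2}{(1-\rho/8)^2d_i^2}\leqslant\frac{2(1+\rho)\log H}{d_i^2}+\frac{C(K+\lambda_i)}{\rho\,d_i^2}.$$
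Here we used $(y+z)^2\leqslant(1+\rho/8)y^2+(1+8/\rho)z^2$ and $(1+\rho/8)(1-\rho/8)^{-2}\leqslant1+\rho$.

Any $n\leqslant T$ of the second kind has $d'\leqslant2\beta(n,G_i)$. By eq. 1 this implies
$$nd'^2\leqslant16G_i+32\lambda_i+16\log_+(nd_i^2),$$
so $n\leqslant C(G_i+\lambda_i)/d_i^2$. The expected number of such $n$ is at most $C\lambda_i/d_i^2$. Adding the three contributions, multiplying by $d_i$ and summing proves (b).

**Part (c).** We repeat the proof of Theorem 1 with eq. 14 in place of eq. 7. This adds $\mathbb E\,\sigma(\gamma)\leqslant CK/\gamma^2$ to the bound on $\mathbb E\,n_i(T)$, which gives the claim. $\square$
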